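# The Local Internal Model Principle for Discrete-time Optimization Algorithms: A Proof Without Center Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchin and Van Scoy characterized the discrete-time gradient-feedback algorithms that exactly track the critical points of a time-varying cost: tracking is equivalent to the existence of a $C^2$ solution of two equations on the limit set of the exosystem. The result is local. It concerns Lyapunov stable exosystems and $C^2$ closed loops that are exponentially stable when the parameter is at rest. We give a short, self-contained proof of both directions, including the $C^2$ regularity. Instead of constructing a center manifold, we use an explicit recursion to undo one step of the dynamics on small invariant sets. The main tools are the chain rule and the Arzelà–Ascoli theorem. The exosystem may have decaying modes and need not be invertible.**

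## I. Introduction

When the cost of an optimization problem drifts, an algorithm must follow a moving minimizer; see [1] for applications. For quadratic costs, exact tracking can be achieved by building a model of the drift into the algorithm [2]. Bianchin and Van Scoy showed that such a model is necessary in a general nonlinear setting, in both continuous time [3] and discrete time [4]. The main result of the latter paper, [4, Thm. 2], is called the discrete-time internal model principle of time-varying optimization. It has since been used for algorithm synthesis [5].

The argument in [4] follows classical output regulation [6], [7] and rests on the center manifold theorem [8]. That theorem carries most of the difficulty. Even the comparatively elementary proof in [9] requires the inversion of a nonlinear map, a contraction in $C^1$, and a separate bootstrap to $C^2$. Regulation has also been studied through limit sets [10] and convergent systems [11], but to our knowledge those approaches do not supply the $C^2$ map asserted in [4].

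The equations in [4], however, are imposed only on limit sets. It is therefore enough to find a smooth graph that *contains* the limit sets of the closed loop, whether or not the graph is invariant. This observation leads to two contributions:

1) We construct a $C^2$ map that returns the predecessor of each point of a small invariant set and ignores the stable coordinates (Lemma 1). No nonlinear map is inverted, no fixed-point theorem is applied, and no regularity bootstrap is needed.
2) We deduce both directions of the local internal model principle from this one fact, with no estimate of attraction to a manifold (Theorem 2).

Lemma 1 is a weak form of what center manifold theory provides, and its proof borrows standard devices from that theory. These are adapted norms, a cutoff, and derivative bounds preserved by an iteration, as in Lanford [12] and Carr [8]. The closest construction we know is [9], which solves jointly for a manifold and its dynamics. The use of closed-loop limit sets comes from Byrnes and Isidori [10]. The simplification here comes from taking the predecessor map as the only unknown and measuring its error only on the invariant set.

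We fix the setting in §II, prove the lemma in §III, and derive the principle in §IV. The examples in §V explain the hypotheses, and §VI concludes.

## II. Problem setting

### A. Algorithm structure

As in [4], the cost $f(x,\theta_k)$, with $x\in\mathbb R^n$, depends on a parameter $\theta_k\in\mathbb R^p$ generated by an *exosystem*

$$\theta_{k+1}=s(\theta_k). \tag{1}$$

A *gradient-feedback algorithm* has a state $z_k\in\mathbb R^{n_c}$ and the form

$$z_{k+1}=F_c(z_k,y_k),\qquad x_k=G_c(z_k),\qquad y_k=\nabla_x f(x_k,\theta_k). \tag{2}$$

It has a rest point $z_\circ^\star$, meaning that $F_c(z_\circ^\star,0)=z_\circ^\star$ and that $x_\circ^\star=G_c(z_\circ^\star)$ satisfies $\nabla_x f(x_\circ^\star,0)=0$. We write

$$h(z,\theta)=\nabla_x f(G_c(z),\theta),\qquad \Phi(z,\theta)=F_c(z,h(z,\theta)),$$

so that $y_k=h(z_k,\theta_k)$ and $z_{k+1}=\Phi(z_k,\theta_k)$.

**Definition 1** (Tracking)**.** The algorithm *tracks with respect to* $\Theta_\circ\subseteq\mathbb R^p$ if $y_k\to0$ for all $\theta_0\in\Theta_\circ$ and all $z_0$ in some neighborhood of $z_\circ^\star$. □

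**Definition 2** (Limit set)**.** The set of subsequential limits of the solution of (1) starting at $\theta_0$ is denoted by $\Omega(\theta_0)$. We put $\Omega(\Theta_\circ)=\bigcup_{\theta_0\in\Theta_\circ}\Omega(\theta_0)$. □

### B. Standing assumptions

**Assumption 1** (Exosystem)**.** The map $s$ is $C^2$, and the origin is a Lyapunov stable equilibrium of (1). □

**Assumption 2** (Regularity)**.** Near $(z_\circ^\star,0)$, the map $h$ is continuous and $\Phi$ is $C^2$. □

Assumption 2 holds whenever $F_c$, $G_c$, and $\nabla_x f$ are $C^2$. It is implicit in [4], where the center manifold theorem is applied to the closed loop. The convexity and global Lipschitz conditions imposed there on the cost will not be needed.

## III. The predecessor problem

We first consider a general map $T$ and ask how a point $w$ of a small invariant set can be recovered from $T(w)$. The *stable subspace* of a matrix is its real spectral subspace for the eigenvalues of modulus less than one. We use the familiar fact that a matrix with spectral radius below $r$ has operator norm below $r$ in a suitable *adapted* norm.

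**Lemma 1** (Predecessor map)**.** Let $T$ be a $C^2$ map from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^d$ with $T(0)=0$, and let $E$ be the stable subspace of $J=DT(0)$. There are a neighborhood $W$ of $0$ and a $C^2$ map $\rho:\mathbb R^d\to\mathbb R^d$ such that:

(a) $\rho(0)=0$, and $\rho(w+v)=\rho(w)$ for all $w\in\mathbb R^d$ and $v\in E$;

(b) if $K\subseteq W$ and $T(K)=K$, then $\rho(T(w))=w$ for all $w\in K$. □

*Proof.* *Step 1: Normalization.* Let $P$ be the spectral projection onto $E$. Let $Q$ be the linear map that vanishes on $E$ and inverts $J$ on $\ker P$. Then

$$QJ+P=I,\qquad PJQ=0.$$

The spectral radius of $PJ$ is below one and that of $Q$ is at most one. Choose $a<1$ above the former, and $\lambda>1$ with $a\lambda^3<1$. Taking the maximum of adapted norms on $E$ and $\ker P$ gives $|P|\le1$, $|PJ|\le a$, and $|Q|<\lambda$. Fix $\delta>0$ so small that, with $\kappa=\lambda^3+4\lambda\delta$,

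$$|Q|+\delta\le\lambda,\qquad a+2\delta<1,\qquad a\kappa<1.$$

Then fix $\eta\in(0,\delta]$ with $a\delta+(\kappa+\lambda)\eta\le\delta/\kappa$.

The statement is unaffected by rescaling $T$ to $\varepsilon^{-1}T(\varepsilon\,\cdot)$. This makes the nonlinear part and its first two derivatives $O(\varepsilon)$ on bounded sets. Multiply that part by a fixed smooth bump function equal to one on the unit ball $W$. For small $\varepsilon$, we may thus assume that $T=J+N$ on all of $\mathbb R^d$, where $N$ has compact support, $N(0)=0$, and $|DN|,|D^2N|\le\eta$.

*Step 2: The chain rule.* Since $D^2N/\eta$ is bounded and uniformly continuous, it has a concave nondecreasing modulus of continuity $m$, with $m(t)\to0$ as $t\to0$. Adding $t$ to it, we may assume $m(t)\ge t$. Concavity gives $m(\lambda t)\le\lambda m(t)$. For a $C^2$ map $g$, let the seminorm $\|g\|$ be the least $c$ such that, everywhere,

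$$|Dg|\le c,\qquad |D^2g|\le c,\qquad |D^2g(w)-D^2g(w')|\le c\,m(|w-w'|).$$

In particular, $\|N\|\le\eta$. We claim that

$$\|\rho-Q\|\le\delta\quad\Longrightarrow\quad\|g\circ\rho\|\le\kappa\|g\|. \tag{3}$$

Normalize $\|g\|=1$. We have $|D\rho|\le\lambda$, $|D^2\rho|\le\delta$, and

$$D^2(g\circ\rho)=D^2g(\rho)[D\rho,D\rho]+Dg(\rho)D^2\rho.$$

The first two derivatives of $g\circ\rho$ are thus bounded by $\lambda$ and $\lambda^2+\delta$, both at most $\kappa$. Between points at distance $t$, the factors $D^2g(\rho)$ and $Dg(\rho)$ change by at most $\lambda m(t)$, while $D\rho$ and $D^2\rho$ change by at most $\delta m(t)$. Hence $D^2(g\circ\rho)$ changes by at most $(\lambda^3+2\lambda\delta+\lambda\delta+\delta)m(t)\le\kappa m(t)$. This proves (3).

*Step 3: The recursion.* Starting from $\rho_0=Q$, define

$$g_j=PT\circ\rho_j-QN,\qquad \rho_{j+1}=Q+g_j\circ\rho_j. \tag{4}$$

By induction, every $\rho_j$ satisfies (a). If $\|\rho_j-Q\|\le\delta$, then $PJQ=0$ and (3) give

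$$\|g_j\|=\|PJ(\rho_j-Q)+PN\circ\rho_j-QN\|\le a\delta+\kappa\eta+\lambda\eta\le\delta/\kappa,$$

and a second use of (3) gives $\|\rho_{j+1}-Q\|\le\delta$. These bounds therefore hold for all $j$. By the Arzelà–Ascoli theorem, a subsequence of $(\rho_j)$ converges locally uniformly, together with its first two derivatives. Its limit $\rho$ is $C^2$ and satisfies (a).

*Step 4: The error on $K$.* Let $K\ne\emptyset$ be as in (b), and put $e_j=\sup_{w\in K}|\rho_j(T(w))-w|<\infty$. Each $w\in K$ equals $T(w^-)$ for some $w^-\in K$, so

$$w=QJw+Pw=QT(w)-QN(w)+PT(w^-). \tag{5}$$

Combining (4) and (5),

$$\rho_{j+1}(T(w))-w=\big[g_j(\rho_j(T(w)))-g_j(w)\big]+\big[PT(\rho_j(w))-PT(w^-)\big].$$

Here $g_j$ is $\delta$-Lipschitz, $PT$ is $(a+\delta)$-Lipschitz, and $|\rho_j(w)-w^-|\le e_j$. Thus $e_{j+1}\le(a+2\delta)e_j$. It follows that $e_j\to0$, which proves (b). □

Identity (5) explains the recursion. The stable part of $w$ is read from its predecessor, and the remaining part from its successor. Replacing $w$ and $w^-$ in the last two terms of (5) by their current estimates, $\rho_j(T(w))$ and $\rho_j(\rho_j(T(w)))$, gives (4).

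## IV. The gradient-feedback problem

### A. The internal model principle

We can now prove [4, Thm. 2], stated here with its neighborhoods made explicit.

**Theorem 2** (Characterization of tracking)**.** Let Assumptions 1 and 2 hold, and let $z_\circ^\star$ be locally exponentially stable for $z_{k+1}=\Phi(z_k,0)$. There are neighborhoods $U$ of $z_\circ^\star$ and $V$ of $0\in\mathbb R^p$ such that, for every $\Theta_\circ\subseteq V$, the following are equivalent:

(i) The algorithm tracks with respect to $\Theta_\circ$.

(ii) There is a $C^2$ map $\sigma$, with $\sigma(0)=z_\circ^\star$ and $\sigma(\Omega(\Theta_\circ))\subseteq U$, such that for all $\theta\in\Omega(\Theta_\circ)$,

$$\sigma(s(\theta))=F_c(\sigma(\theta),0), \tag{6a}$$

$$0=\nabla_x f(G_c(\sigma(\theta)),\theta). \tag{6b}$$

If $\Theta_\circ$ is a neighborhood of the origin, the condition $\sigma(\Omega(\Theta_\circ))\subseteq U$ may be omitted. □

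*Proof.* Translate $z_\circ^\star$ to $0$, and put $T(z,\theta)=(\Phi(z,\theta),s(\theta))$ and $A=\partial_z\Phi(0,0)$. Linearizing the stability bound $|z_k|\le cb^k|z_0|$, where $b<1$, gives $|A^k|\le cb^k$. Hence $A$ has spectral radius below one. Since $DT(0)(z,0)=(Az,0)$, all vectors $(z,0)$ lie in the stable subspace of $DT(0)$.

Take $W$ and $\rho$ from Lemma 1, and define

$$\sigma_*(\theta)=\Phi(\rho(0,\theta)).$$

This map is $C^2$ near the origin, and $\sigma_*(0)=0$. If $K\subseteq W$ and $T(K)=K$, each $(z,\theta)\in K$ has the predecessor $\rho(z,\theta)=\rho(0,\theta)$, so $z=\sigma_*(\theta)$. That is,

$$K\subseteq W,\quad T(K)=K\quad\Longrightarrow\quad K\subseteq\operatorname{graph}\sigma_*. \tag{7}$$

In a norm with $|A|<1$, the map $\Phi(\cdot,0)$ sends a small closed ball $U$ about $0$ into its interior. By compactness, $\Phi(U\times B)\subseteq U$ for a small closed ball $B$ about $0\in\mathbb R^p$. Take the balls so small that $U\times B\subseteq W$, $h$ is continuous on $U\times B$, and $\sigma_*$ is $C^2$ near $B$. By Assumption 1, exosystem trajectories starting in some neighborhood $V$ of $0$ remain in $B$.

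A trajectory of $T$ starting at $(z_0,\theta_0)\in U\times V$ then remains in the compact set $U\times B$. Let $L$ be its set of subsequential limits. Extracting subsequences shows that $T(L)=L$, that $L$ projects onto $\Omega(\theta_0)$, and that $y_k\to0$ exactly when $h$ vanishes on $L$. By (7), $L$ is the graph of $\sigma_*$ over $\Omega(\theta_0)$. Therefore

$$y_k\to0\quad\Longleftrightarrow\quad h(\sigma_*(\theta),\theta)=0\ \text{ for all }\theta\in\Omega(\theta_0). \tag{8}$$

(i) ⇒ (ii). Take $z_0=0$ and any $\theta_0\in\Theta_\circ$. By (8), $\sigma_*$ satisfies (6b) on $\Omega(\theta_0)$. Its values there lie in $U$, because $L\subseteq U\times B$. Invariance of $L$ gives $\sigma_*(s(\theta))=\Phi(\sigma_*(\theta),\theta)=F_c(\sigma_*(\theta),0)$, which is (6a).

(ii) ⇒ (i). The graph $K$ of $\sigma$ over $\Omega(\Theta_\circ)$ lies in $U\times B$. On it, (6) gives $T(\sigma(\theta),\theta)=(\sigma(s(\theta)),s(\theta))$. Since $s$ maps $\Omega(\Theta_\circ)$ onto itself, $T(K)=K$. By (7), $\sigma=\sigma_*$ on $\Omega(\Theta_\circ)$. Now (6b) and (8) give $y_k\to0$ for all $(z_0,\theta_0)\in U\times\Theta_\circ$.

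For the last assertion, we adjust $V$ once: if the algorithm tracks with respect to some neighborhood of the origin, shrink $V$ to lie inside it. Let $\Theta_\circ\subseteq V$ be a neighborhood of the origin, and let $\sigma$ satisfy (ii) except possibly for the condition involving $U$. By Assumption 1 and continuity of $\sigma$ at $0$, that condition holds for a smaller neighborhood $\Theta'\subseteq\Theta_\circ$. The algorithm thus tracks with respect to $\Theta'$. By the choice of $V$, it also tracks with respect to $V$, and hence with respect to $\Theta_\circ$. □

Condition (6a) is the internal model: with its gradient input set to zero, the algorithm reproduces the limiting motion of the exosystem through $\sigma$. Condition (6b) says that the resulting outputs are critical points.

**Remark 1** (Smoothness on a limit set)**.** Limit sets need not be open, but the theorem does not depend on how $C^2$ is defined on them. Necessity produces a map that is $C^2$ on an open ball containing $0$ and $\Omega(\Theta_\circ)$. Sufficiency uses no regularity of $\sigma$, except continuity at $0$ for the last assertion. □

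### B. Existence of tracking algorithms

The local existence criterion [4, Thm. 3] follows with the observer construction given there. A map $H_c$ *zeros the gradient* on a set if $\nabla_x f(H_c(\theta),\theta)=0$ on that set. A *local exponential observer* is a recursion $\hat\theta_{k+1}=\Gamma(\hat\theta_k,y_k,x_k)$ such that, for some $c>0$ and $b\in(0,1)$,

$$|\hat\theta_k-\theta_k|\le cb^k|\hat\theta_0-\theta_0| \tag{9}$$

whenever $\theta_0$ and $\hat\theta_0$ are small and $x_0,\dots,x_{k-1}$ lie in a fixed neighborhood of $x_\circ^\star$.

**Corollary 3** (Existence)**.** Let Assumption 1 hold.

(a) If an algorithm as in Theorem 2 tracks with respect to $\Theta_\circ\subseteq V$, then some map $H_c$ with $H_c(0)=x_\circ^\star$ zeros the gradient on $\Omega(\Theta_\circ)$.

(b) Let $\Gamma$ be a local exponential observer, and let $\nabla_x f$ and $H_c$ be continuous, with $H_c(0)=x_\circ^\star$. If $\Theta_\circ$ lies in a sufficiently small neighborhood of $0$ and $H_c$ zeros the gradient on $\Omega(\Theta_\circ)$, then the algorithm $F_c(z,y)=\Gamma(z,y,H_c(z))$, $G_c=H_c$, with $z_\circ^\star=0$, tracks with respect to $\Theta_\circ$. □

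*Proof.* For (a), take $H_c=G_c\circ\sigma$. For (b), let $z_0$ and $\theta_0$ be small. Then $\theta_k$ stays small, and induction using (9) keeps $z_k$ small and $x_k$ near $x_\circ^\star$. Thus $z_k-\theta_k\to0$. Every subsequential limit of the bounded sequence $y_k$ therefore equals $\nabla_x f(H_c(\theta),\theta)=0$ for some $\theta\in\Omega(\theta_0)$. □

## V. Examples

Theorem 2 spells out three conditions that are implicit in the local analysis of [4]. The first three examples show that none can simply be deleted. Throughout, $n=p=n_c=1$ and $z_\circ^\star=0$. Unless stated otherwise, $f(x,\theta)=\frac12(x-\theta)^2$, $G_c(z)=z$, and $s(\theta)=\theta$.

**Example 1** (Regularity)**.** Take $f(x,\theta)=\frac12(x-\theta|\theta|)^2$ and $F_c(z,y)=z-y$. The closed loop is $C^1$, and $y_k=0$ for $k\ge1$. On a neighborhood of the origin, however, (6b) forces $\sigma(\theta)=\theta|\theta|$, which is not $C^2$. □

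**Example 2** (Locality in $\theta$)**.** Take $F_c(z,y)=z-(1-z)y$. Then $\Phi(z,0)=z^2$, and $\sigma(\theta)=\theta$ solves (6) on $\mathbb R$. For $\theta_0=2$, we have $z_{k+1}-1=(z_k-1)^2$, so $y_k\to-1$ for every $z_0\in(0,2)$. Tracking fails whenever $2\in\Theta_\circ$. □

**Example 3** (Locality in $z$)**.** Take $G_c(z)=\sin z$ and $F_c(z,y)=\varphi(z)$, where $\varphi$ is smooth, vanishes near $0$, and equals $z$ for $z\ge1$. Let $\Theta_\circ=\{\bar\theta\}$ with $\bar\theta\neq0$ arbitrarily small. The linear map with $\sigma(\bar\theta)=2\pi+\arcsin\bar\theta$ solves (6). Yet $y_k=-\bar\theta$ for all $k\ge1$ when $z_0$ is near $0$. □

The last example shows why we did not ask the graph of $\sigma_*$ to be invariant.

**Example 4** (Decaying modes)**.** Take $F_c(z,y)=z-y/2$ and $s(\theta)=\theta/2$. An invariant graph over a neighborhood of the origin, as in [4, Eq. (16)], would satisfy $\sigma(\theta/2)=(\sigma(\theta)+\theta)/2$. Differentiating at $0$ shows that no differentiable solution exists. The center manifold route therefore needs a further reduction when the exosystem has decaying modes. Lemma 1 covers them directly, since they belong to $E$. □

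## VI. Conclusions

We proved the local discrete-time internal model principle, with its $C^2$ conclusion, for Lyapunov stable exosystems and $C^2$ closed loops that are exponentially stable at rest. On a small invariant set, the parameter smoothly determines the previous state of the closed loop, and hence the present state of the algorithm. Applying this fact to limit sets gives necessity. Applying it also to the graph of a solution of (6) gives sufficiency.
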